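\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{On parity and intrinsic dimensionality\\ in conservative diffusion models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models generate data by following a learned vector field from noise back to the data manifold. According to the main theorem of Horvat and Pfister, if this field is exact and conservative, then the exponential of its Jacobian at time zero has rank equal to the dimension of the manifold. Their argument tracks eigenvectors along a sample path, needs a commutation hypothesis, and takes the rank of the sampling map as given. Here, we give a short proof which needs none of these. Firstly, one test function shows that the model is the true score. Secondly, the rescaled Jacobian of the score is an even function of the noise level, so its only singular term is the normal projector. Finally, the exponential removes the normal directions and leaves a matrix whose image is the tangent space. We make explicit the limit, the direction of time and the regularity which the original statement needs. The same test function also proves the orthogonal decomposition theorem of Horvat and Pfister.
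\end{abstract}

\section{Introduction}
A diffusion model blurs the data with noise and learns to undo the blurring \citep{song}. If the data lie on a $d$-dimensional manifold in $\R^D$, the last moments of denoising must collapse $D-d$ directions and spare the other $d$. \citet{hp} turn this picture into their main result, theorem 2 of their paper: for an exact and conservative model, the exponential of the Jacobian of the sampling field has rank $d$ at time zero.

The difficulty is one of precision. At noise level $\sigma$, the Jacobian of the score is of size $\sigma^{-2}$, and its leading term comes from the tangent plane. One would expect the next term to be of size $\sigma^{-1}$, and such a term could destroy the rank after exponentiation. Our proof rests on two observations:
\begin{enumerate}
\item After zooming in on a data point by the factor $1/\sigma$, the density makes sense for negative $\sigma$ too, and changing the sign of $\sigma$ only reflects space. The term of size $\sigma^{-1}$ therefore vanishes, and there is no need to compute it.
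\item The bounded term need not be computed either. Whatever it is, and whether or not it commutes with the singular term, it changes the limit only by an invertible factor.
\end{enumerate}
The resulting proof uses one graph chart and no curvature.

Several works study the same Jacobian. \citet{hp} differentiate the eigenvectors of a sensitivity matrix along a sample path, use a commutation hypothesis to decouple its eigenvalues, and apply Liouville's formula. The dimension enters through the premise that this matrix ends with rank $d$. \citet{kharitenko} identify the leading term by a non-asymptotic Laplace method, but their error in the Jacobian, $O(\sigma^{-1}|\log\sigma|^3)$, is too large for the present purpose. \citet{leung} recover $d$ from a scalar derivative of the density, which does not control single eigenvalues. The closest result is theorem 3.5 of \citet{chen}, which gives a bounded error for the uniform measure on a compact $C^6$ manifold, without drift. It is obtained from Taylor expansions in exponential coordinates, bounds on the derivatives of their remainders, and the derivative of the nearest-point projection. That work yields uniformity on a tubular neighborhood, which the rank theorem does not need, and the parity argument replaces all of it.

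Our ingredients are classical. The rescaling is that of Laplace's method, and \citet{brosse} use it for two-term expansions of the score and its Jacobian. The cancellation of odd orders is familiar from kernel expansions \citep{watanabe,coifman}. The matrix limit is a simple case of the strong damping, or quantum Zeno, limit \citep{burgarth}. The cutoff argument is of the kind used by \citet{gaffney} and \citet{yau}. Projection onto gradients is used by \citet{hp} and is standard in optimal transport \citep[section 8.4]{ags}. Our contribution is to combine these ideas into a proof with no expansion to carry out. We prove each step in the form in which we use it.

\section{Notations and background}\label{sec:background}
The forward process solves
\begin{equation}
dx_t=f(x_t,t)\,dt+g(t)\,dw_t,\qquad x_0\sim p_0,\qquad t\in[0,1],
\end{equation}
in $\R^D$. We take $g$ smooth and positive, and $f$ smooth with $\nabla f$ and all its derivatives bounded. The drift need not be linear or a gradient. For $t>0$, we write $p(\cdot,t)$ for the density of $x_t$, $s=\nabla\log p$ for the \textsl{score}, and $\sigma(t)=(\int_0^t g^2)^{1/2}$ for the noise level. The standard Gaussian density on $\R^D$ is $\gamma$.

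\textbf{Sampling:} A \textsl{diffusion model} is a $C^1$ vector field $s_\theta(x,t)$, $t>0$. The true and the learned sampling fields are
\begin{equation}
\tilde f=f-\tfrac12g^2s,\qquad \tilde f_\theta=f-\tfrac12g^2s_\theta .
\end{equation}
We denote by $\phi_t(x_1)$ the solution of $\dot x=\tilde f_\theta(x,t)$, run backwards from $x_1\sim p(\cdot,1)$. A field is \textsl{conservative} if it equals $\nabla\Phi$ for some $\Phi\in H^1_{\rm loc}(\R^D)$.

\textbf{Exactness:} As in section 3 of \citet{hp}, a model is \textsl{exact} if it reproduces the marginals $p(\cdot,t)$, so that $\partial_tp=-\nabla\cdot(\tilde fp)$ also holds with $\tilde f_\theta$ in place of $\tilde f$. Subtracting the two equations shows that $r=s_\theta-s$ satisfies the \textsl{gauge condition}
\begin{equation}\label{eq:gauge}
\nabla\cdot(pr)=0,\qquad\text{that is,}\qquad \nabla\cdot r+r^\top\nabla\log p=0 .
\end{equation}
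For fields which are merely in $L^2(p)$, this is meant in the sense of distributions.

\section{An exact conservative model is the true score}\label{sec:gauge}
How much freedom does equation (\ref{eq:gauge}) leave to a conservative field? In this section, the time is fixed, and $p$ may be any positive continuous probability density on $\R^D$.

\begin{lemma}\label{lem:rigid}
A conservative field in $L^2(p)$ which satisfies the gauge condition is zero.
\end{lemma}

This is all that the main theorem needs to know about the gauge. It also gives theorem 1 of \citet{hp}, with no assumption on boundary terms at infinity.

\begin{theorem}[Orthogonal decomposition]\label{thm:decomposition}
Every vector field $v\in L^2(p)$ is, in exactly one way, the sum of a conservative field $\nabla\Phi\in L^2(p)$ and a field $r\in L^2(p)$ satisfying (\ref{eq:gauge}). These two classes of fields are orthogonal.
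\end{theorem}

Both proofs take a few lines and are in appendix \ref{app:decomposition}.

\section{A reflection symmetry reveals the intrinsic dimensionality}\label{sec:ID}
Place a data point at the origin, and write the manifold nearby as the graph of a function $h$ over its tangent space. Magnified by $1/\sigma$, this graph consists of the points
\[
\big(u,\;h(\sigma u)/\sigma\big),\qquad u\in\R^d .
\]
At $\sigma=0$ it is the tangent space, and the graph at $-\sigma$ is the reflection through the origin of the graph at $\sigma$. A Hessian at the origin is unchanged by this reflection. Hence $\sigma^2\nabla s(0,t)$ is even in $\sigma$ and has no linear term. In appendix \ref{app:main}, we deduce the main theorem from this.

\begin{theorem}\label{thm:main}
Let $p_0$ have a $C^2$ density $\rho$ with respect to the volume measure of a $d$-dimensional embedded $C^3$ submanifold $\M\subset\R^D$. Let $s_\theta$ be exact and conservative, with $s_\theta(\cdot,t)\in L^2(p)$ for $t>0$. Let $x_0\in\M$ satisfy $\rho(x_0)>0$, as almost every sample $x_0=\phi_0(x_1)$ does. Then the following limits exist, and
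\begin{equation}\label{eq:main}
\rank\Big[\lim_{t\downarrow0}\exp\big(-\nabla\tilde f(x_0,t)\big)\Big]
=\rank\Big[\lim_{t\downarrow0}\exp\big(-\nabla\tilde f_\theta(x_0,t)\big)\Big]=d .
\end{equation}
The two limits are equal, and their image is the tangent space of $\M$ at $x_0$.
\end{theorem}

\citet{hp} assume in addition that $P_t=Y_tY_t^\top$, where $Y_t=\partial\phi_t/\partial x_1$, has smooth eigenvalues and commutes with $\nabla\tilde f_\theta(\phi_t(x_1),t)$ for small $t$. Theorem \ref{thm:main} drops both hypotheses. It requires no compactness, reach or moment condition.

\begin{remark}[The limit and the sign]\label{rem:sign}
The original conclusion is printed as $\rank\exp(\nabla\tilde f(x_0,0))=d$. A limit must be meant, since the exponential of a finite matrix is invertible. The sign must be that of the sampling direction, in which $t$ decreases, since the original proof sends $D-d$ eigenvalues to $-\infty$. For instance, take $f=0$, $g=1$, $s_\theta=s$ and $p_0=\mathcal N(0,1)\otimes\delta_0$ on $\R^2$. Then
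\[
P_t=\diag\Big(\frac{1+t}2,\,t\Big),\qquad \nabla\tilde f=\diag\Big(\frac1{2(1+t)},\,\frac1{2t}\Big).
\]
All the original hypotheses hold, and $\exp(+\nabla\tilde f)$ diverges. In (\ref{eq:main}), the Jacobian is evaluated at the point $x_0$, as printed. One may instead take the limit along the sample path. We treat that reading in appendix \ref{app:path}.
\end{remark}

\begin{remark}[Regularity]\label{rem:regularity}
The original statement leaves the regularity of the data unspecified, but some is needed. Replace $\mathcal N(0,1)$ above by $\delta_0$. The data still lie on a line and $P_t=tI$, yet the limit is $0$. Nor does theorem \ref{thm:main} hold for all positive $C^1$ densities. For $\rho(u)\propto\exp(-|u|^{3/2})$ on the same line, the tangential entry of $-\nabla\tilde f(0,t)$ is $\E\rho''(\sqrt t\,\xi)/(2\E\rho(\sqrt t\,\xi))$, with $\xi\sim\mathcal N(0,1)$. Since $\rho''$ is bounded above and tends to $-\infty$ at the origin, the limit in (\ref{eq:main}) is again $0$.
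\end{remark}

\section{Discussion}
We have derived the rank theorem from a symmetry of the noisy density at a single point. Conservativity serves only to identify the model with the score. \citet{hp} asked whether the conditions of their theorem could be relaxed, and theorem \ref{thm:main} removes the two which concern the sampling flow. Like the original, it is a statement about exact models. It gives no guarantee for a trained network whose Jacobian differs from that of the score, or for a model with a non-zero gauge term.

\appendix

\section{Proof of lemma \ref{lem:rigid} and theorem \ref{thm:decomposition}}\label{app:decomposition}
\textsl{Proof of lemma \ref{lem:rigid}:} Let the field be $\nabla\Phi$. The gauge condition says that $\int\nabla\Phi\cdot\nabla\eta\;p=0$ for all $\eta\in C_c^\infty$, and hence, by mollification, for all compactly supported $\eta\in H^1$. Take $\eta=\chi(x/R)\arctan\Phi$, where $0\le\chi\in C_c^\infty$ and $\chi(0)=1$. Then
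\[
\int\chi(x/R)\,\frac{|\nabla\Phi|^2}{1+\Phi^2}\,p\;\le\;\frac{\pi\|\nabla\chi\|_\infty}{2R}\int|\nabla\Phi|\,p\;\longrightarrow\;0\qquad(R\to\infty).
\]
By Fatou's lemma, $\nabla\Phi=0$. $\square$

\medskip\noindent
\textsl{Proof of theorem \ref{thm:decomposition}:} The conservative fields form a closed subspace of $L^2(p)$. Indeed, if $\nabla\Phi_n$ converges in $L^2(p)$, it converges in $L^2_{\rm loc}$, and by Poincar\'e's inequality on balls the $\Phi_n$, normalized to have mean zero on the unit ball, converge in $H^1_{\rm loc}$. Let $\nabla\Phi$ be the projection of $v$ onto this subspace. Then $r=v-\nabla\Phi$ is orthogonal to $\nabla C_c^\infty$, which is (\ref{eq:gauge}). Uniqueness is lemma \ref{lem:rigid}. By uniqueness, a field satisfying (\ref{eq:gauge}) has projection zero, which is the orthogonality. $\square$

\section{Proof of theorem \ref{thm:main}}\label{app:main}
Choose orthonormal coordinates in which $x_0=0$ and the tangent space is $\R^d\times\{0\}$. Let $T$ be the orthogonal projector onto it, and $N=I-T$. Write the transition density from $y$ to $x$ in units of $\sigma=\sigma(t)$,
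\[
p_{0t}(x\,|\,y)=\sigma^{-D}q(\sigma,y/\sigma,x/\sigma).
\]

\begin{lemma}\label{lem:kernel}
For some $\sigma_0>0$, $q$ extends to a smooth positive function on $(-\sigma_0,\sigma_0)\times\R^D\times\R^D$ with
\[
q(0,a,z)=\gamma(z-a),\qquad q(-\sigma,-a,-z)=q(\sigma,a,z).
\]
It decays, with all its derivatives, faster than any power of $|a|$, uniformly in $\sigma$ and for bounded $z$. Moreover, $\|s(\cdot,t)\|_{L^2(p)}=O(1/\sigma)$.
\end{lemma}

For $f=0$, the case of the experiments of \citet{hp}, this is immediate: $q=\gamma(z-a)$, and $\sigma s(x_t,t)=-\E[\xi\,|\,x_t]$ with $\xi$ the standard Gaussian noise in $x_t$. Other drifts are handled in appendix \ref{app:drift}.

\medskip\noindent
\textbf{Step 1: the model is the score.} For small $t$, the field $s_\theta-s$ is conservative, lies in $L^2(p)$ and satisfies (\ref{eq:gauge}). By lemma \ref{lem:rigid}, $\tilde f_\theta=\tilde f$.

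\medskip\noindent
\textbf{Step 2: parity.} For $0<|\sigma|<\sigma_0$, define
\[
F(\sigma,z)=|\sigma|^{-d}\int q(\sigma,y/\sigma,z)\,p_0(dy),\qquad H(\sigma,z)=\nabla_z^2\log F(\sigma,z).
\]
Then $F(-\sigma,-z)=F(\sigma,z)$, so $H(\sigma,0)$ is even in $\sigma$. For $\sigma=\sigma(t)$ we have $F(\sigma,z)=\sigma^{D-d}p(\sigma z,t)$, so $H(\sigma,z)=\sigma^2\nabla s(\sigma z,t)$.

We now extend $F$ across $\sigma=0$. Near the origin, $\M$ is the graph of some $h\in C_c^3(\R^d,\R^{D-d})$ with $h(0)=0$ and $\nabla h(0)=0$. A smooth cutoff splits $p_0$ into two parts. One is the image of $\omega(u)\,du$ under $u\mapsto(u,h(u))$, where $\omega\in C_c^2$ and $\omega(0)>0$. The other is a measure $\nu$ which vanishes near the origin. Substituting $\sigma u$ for $u$ gives
\begin{equation}\label{eq:F}
F(\sigma,z)=\int_{\R^d}q\Big(\sigma,\Big(u,\frac{h(\sigma u)}{\sigma}\Big),z\Big)\,\omega(\sigma u)\,du+|\sigma|^{-d}\int q(\sigma,y/\sigma,z)\,\nu(dy).
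\end{equation}
By the decay of $q$, the second term and all its derivatives tend to $0$ with $\sigma$, locally uniformly in $z$. In the first term, $h(\sigma u)/\sigma=\int_0^1\nabla h(\alpha\sigma u)\,u\,d\alpha$ and $\omega(\sigma u)$ are $C^2$ in $\sigma\in\R$, with derivatives bounded by polynomials in $|u|$. The middle argument of $q$ has norm at least $|u|$, so the decay of $q$ lets us differentiate under the integral. Thus $F$ and its $z$-derivatives are $C^2$ across $\sigma=0$, where
\begin{equation}\label{eq:F0}
F(0,z)=\omega(0)\int_{\R^d}\gamma\big(z-(u,0)\big)\,du=c\,e^{-|Nz|^2/2},\qquad c>0 .
\end{equation}
So $H(\sigma,0)$ is an even $C^2$ function which equals $-N$ at $\sigma=0$. Therefore, for some matrix $K$,
\begin{equation}\label{eq:jacobian}
\nabla s(x_0,t)=\sigma^{-2}H(\sigma,0)=-\sigma^{-2}N+K+o(1).
\end{equation}

\medskip\noindent
\textbf{Step 3: the exponential.} By (\ref{eq:jacobian}), $-\nabla\tilde f(x_0,t)=-\kappa N+B_t$, where $\kappa=g^2/(2\sigma^2)\to\infty$ and $B_t$ converges to some matrix $B$. Iterating the variation of constants formula gives
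\[
\exp(-\kappa N+B_t)=\sum_{n\ge0}\int_{\Delta_n}e^{-\kappa\alpha_0N}B_t\,e^{-\kappa\alpha_1N}\cdots B_t\,e^{-\kappa\alpha_nN}\,d\alpha ,
\]
where the simplex $\Delta_n=\{\alpha_i>0,\ \alpha_0+\dots+\alpha_n=1\}$ has mass $1/n!$. Each factor $e^{-\kappa\alpha_iN}=T+e^{-\kappa\alpha_i}N$ has norm at most $1$ and tends to $T$. By dominated convergence,
\[
\exp\big(-\nabla\tilde f(x_0,t)\big)\;\longrightarrow\;\sum_{n\ge0}\frac{T(BT)^n}{n!}=Te^{BT}.
\]
Since $e^{BT}$ is invertible, the limit has the same image as $T$, and its rank is $d$. $\square$

\section{A drift does not break the symmetry}\label{app:drift}
We prove lemma \ref{lem:kernel} for general $f$, by the classical device of conditioning on a Brownian bridge. Define $b$ by $b(x,\sigma^2(t))=f(x,t)/g^2(t)$. Use $\int_0^tg^2$ as the clock, and then divide space by $\sigma$ and time by $\sigma^2$. The process started at $\sigma a$ becomes
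\begin{equation}\label{eq:scaled}
Z_\tau=a+\tau\xi+\beta_\tau+I_\tau(Z),\qquad I_\tau(Z)=\sigma\int_0^\tau b(\sigma Z_\alpha,\sigma^2\alpha)\,d\alpha,\qquad \tau\in[0,1].
\end{equation}
Here the Brownian motion has been split into its endpoint $\xi\sim\mathcal N(0,I)$ and an independent bridge $\beta$. Equation (\ref{eq:scaled}) makes sense for $\sigma\le0$ too, and we let $q(\sigma,a,\cdot)$ be the density of $Z_1$. Changing the signs of $\sigma,a,\xi,\beta,Z$ preserves the equation and the law of the noise. This gives the symmetry of $q$, and $\sigma=0$ gives the Gaussian.

For the estimates, fix $\beta$ and prescribe $Z_1=z$. Equation (\ref{eq:scaled}) is then equivalent to
\begin{equation}\label{eq:bridge}
Z_\tau=(1-\tau)a+\tau z+\beta_\tau+I_\tau(Z)-\tau I_1(Z),\qquad \xi=z-a-I_1(Z).
\end{equation}
Choose $\sigma_0\le\sigma(1)$ with $\sigma_0^2\|\nabla b\|_\infty\le\frac14$. The right side of the first equation is a $\frac14$-contraction of $Z$ in the supremum norm. So $Z$ and $\xi$ are smooth functions of $(\sigma,a,z)$, by the implicit function theorem. Each derivative of $Z$ solves a linear equation with the same contraction constant, forced by lower derivatives. By induction, all derivatives of $Z$ and $\xi$ are bounded by polynomials in $|a|+|z|+\|\beta\|_\infty$. In particular, $\|\partial_zZ\|_\infty\le\frac43$, so $\|\partial_z\xi-I\|\le\frac13$, and $\partial_z^2\xi$ is bounded because $\nabla^2b$ is. The map $z\mapsto\xi$ inverts the solution map $\xi\mapsto Z_1$ of (\ref{eq:scaled}), and a change of variables gives
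\begin{equation}\label{eq:q}
q(\sigma,a,z)=\E_\beta\big[\gamma(\xi)\det\partial_z\xi\big]>0 .
\end{equation}

Both $|I_1(Z)|$ and $|I_\tau(Z)-\tau I_1(Z)|$ are at most $C+\frac14\|Z\|_\infty$. Hence (\ref{eq:bridge}) gives first $\|Z\|_\infty\le\frac43(|a|+|z|+\|\beta\|_\infty+C)$, and then
\[
|a|\le C'\big(1+|z|+|\xi|+\|\beta\|_\infty\big).
\]
Since $\gamma(\xi)$ absorbs powers of $|\xi|$, any derivative of the integrand in (\ref{eq:q}), times any power of $|a|$, is bounded by a polynomial in $|z|+\|\beta\|_\infty$. All moments of $\|\beta\|_\infty$ are finite, so $q$ is smooth and decays as claimed.

Finally, the logarithmic $z$-gradient of the integrand is at most $C(1+|\xi|)$ in norm. The score of a mixture is the conditional mean of the scores of its components. Thus $\sigma|s(x_t,t)|\le C\,\E[1+|\xi|\,\big|\,x_t]$, which is bounded in $L^2$. $\square$

\section{The limit along a sample path}\label{app:path}
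This appendix is not needed for theorem \ref{thm:main}. It covers the other reading mentioned in remark \ref{rem:sign}, in which the rank is the number of eigenvalues that stay finite along $x_t=\phi_t(x_1)$. Let $J_t=\nabla\tilde f_\theta(x_t,t)$ and $A_t=\frac12(J_t+J_t^\top)$. The skew part of $J_t$ is that of $\nabla f$. It is bounded, and \citet{hp} take it to be zero.

\begin{proposition}
In the setting of theorem \ref{thm:main}, the following holds for almost every $x_1$. Suppose that the eigenvalues $\lambda_i(t)$ of $P_t$ are $C^1$ on $[0,\varepsilon]$, and that $P_t$ commutes with $J_t$ on $(0,\varepsilon]$. Then $d$ eigenvalues of $A_t$ converge as $t\downarrow0$, and the others tend to $+\infty$. So exactly $d$ eigenvalues of $\exp(-A_t)$ have a non-zero limit.
\end{proposition}

\noindent\textsl{Proof:} From $\dot Y_t=J_tY_t$ and $Y_1=I$, the matrix $P_t$ is invertible for $t>0$, and commutation gives $P_{t+\delta}=P_t(I+2\delta A_t)+o(\delta)$. Diagonalize $P_t$ and $A_t$ together. By Weyl's inequality, the eigenvalues of $A_t$ are $\mu_i=\dot\lambda_i/(2\lambda_i)$, the relation found by \citet{hp}. So $\mu_i$ converges if $\lambda_i(0)>0$, and is not integrable at $0$ otherwise. The number of bounded $\mu_i$ is therefore the number of non-zero $\lambda_i(0)$. This much uses no regularity of the data. That this number is $d$ is the premise of the original proof, and we now prove it.

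By exactness, $x_t\sim p(\cdot,t)$, so lemma \ref{lem:kernel} gives $\E\int_0^t|s(x_\tau,\tau)|\,d\tau=O(\sqrt t)$. By Fatou's lemma, $z=(x_t-x_0)/\sigma$ satisfies $\liminf_{t\downarrow0}|z|<\infty$ almost surely. Fix such a path with $\rho(x_0)>0$, and take $R>1+\liminf|z|$. While $|z|\le R$, step 2 and (\ref{eq:F0}) give $\sigma s(x_t,t)=-Nz+O(\sigma)$, so that
\[
\frac{dz}{d\sigma}=\frac{2f}{g^2}-\frac{\sigma s+z}{\sigma}=-\frac{Tz}{\sigma}+O(1),\qquad\text{and hence}\qquad\frac{d|z|}{d\sigma}\le C_R .
\]
Integrating from arbitrarily small $\sigma$ at which $|z|<R-1$ shows that $|z|\le R$ for all small $\sigma$. Then $H(\sigma,z)=-N+O(\sigma)$, and
\begin{equation}\label{eq:path}
A_t=\kappa N+O(t^{-1/2}),\qquad\kappa\sim\frac1{2t}.
\end{equation}
By Weyl's inequality and continuity, $D-d$ of the $\mu_i$ tend to $+\infty$. The other $d$ are $O(t^{-1/2})$, hence integrable, hence convergent. $\square$

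\medskip
For this reading, smoothness at $t=0$ itself cannot be dropped. Take the uniform measure on the unit circle, with $f=0$, $g=1$ and $s_\theta=s$. The flow is radial, so $P_t$ and $J_t$ commute, and it preserves the quantiles of $|x_t|$. As $(|x_t|-1)/\sqrt t$ converges in law to $\mathcal N(0,1)$, almost every path has $|x_t|=1+c\sqrt t+o(\sqrt t)$ with $c\ne0$. The tangential eigenvalue $\frac{d}{dt}\log|x_t|$ is therefore unbounded, and by (\ref{eq:path}) so is the radial one. Evaluated at the fixed point $x_0$, as in theorem \ref{thm:main}, the Jacobian gives the correct dimension for the circle as well.

\end{document}
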